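# When is the higher dimensional kernel optimal? Minimax exponents for fixed effects varying coefficient models under pointwise smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a varying coefficient panel with fixed effects, the first-difference local polynomial estimator localizes in two periods at once, and it converges as if its $q$ smoothing variables were $2q$. This is usually treated as a defect that backfitting repairs. We ask when it can be repaired. The coefficient function has smoothness $s$ at the point of interest and smoothness $\beta\le s$ globally, and the regressors satisfy $\Pr(|X|\le u)\asymp u^a$. We assume a fixed number of periods, Gaussian errors, bounded nondegenerate regressors, and a covariate density bounded above and below relative to a product measure. The pointwise minimax exponent is then the median of
$$\frac{s}{2s+q},\qquad \frac{s}{2s+2q},\qquad \frac{1+a\beta/q}{2+q/s+a}.$$
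This holds conditionally on the covariates, and also unconditionally when their law is unknown. If the third number is below the second, the $2q$-dimensional rate is the exact minimax rate. That case includes bounded functions in the classical Taylor class whenever $a>q/s$. In the other cases a trimmed backfitting estimator attains the exponent. We also show that backfitting from an undersmoothed product-kernel pilot is not oracle efficient in general, while backfitting from a series pilot is oracle efficient when $\beta>sq/(2s+q)$.

JEL codes: C14, C23

Key Words: Varying coefficients, fixed effects, first differences, minimax rate, Taylor class, backfitting.

## 1 Introduction

We study how accurately a varying coefficient can be estimated at a point from a short panel. The model is
$$Y_{it}=X_{it}^\top m(Z_{it})+\mu_i+v_{it},\qquad i=1,\dots,N;\ t=1,\dots,T, \tag{1}$$
where $X_{it}\in\mathbb R^d$, $Z_{it}\in\mathbb R^q$, and $\mu_i$ may depend on the covariates in any way. Differencing eliminates $\mu_i$ but involves $m$ at two arguments:
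$$\Delta Y_{it}=X_{it}^\top m(Z_{it})-X_{i,t-1}^\top m(Z_{i,t-1})+\Delta v_{it}. \tag{2}$$
A kernel in $Z_{it}$ alone therefore leaves a bias that does not vanish. Rodriguez-Poo and Soberón (2014), henceforth RS, remove it with a product kernel in $(Z_{it},Z_{i,t-1})$. Their local linear estimator has error of order $N^{-2/(4+2q)}$, against the usual $N^{-2/(4+q)}$. They regard this rate as suboptimal and add a backfitting step. Rodriguez-Poo and Soberón (2015) follow the same plan for the within transformation.

The two steps use different information. The first needs only a Taylor expansion of $m$ at the point of interest. This is the assumption of Sacks and Ylvisaker (1978) and of Fan (1993), whose minimax theorem RS give as a reason for fitting locally linearly. The second step needs an estimate of $m$ wherever the individuals happened to be one period earlier. In a cross section, the behavior of $m$ at such distant points is irrelevant. Is the slow rate a weakness of the first step, or is it the true cost of fixed effects under a local assumption? And how much must be known about $m$ elsewhere to avoid it?

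We answer both questions under the conditions of Section 3: fixed $T$, bounded nondegenerate regressors, a covariate law comparable to a product measure and, for lower bounds, Gaussian errors. Let $m$ have smoothness $s$ at the point and smoothness $\beta$ globally, and let $\Pr(|X_{it}|\le u)\asymp u^a$. The best attainable error is $N^{-\rho+o(1)}$, where
$$\rho=\min\{\rho_0,\max(\rho_1,\rho_2)\},\qquad \rho_0=\frac{s}{2s+q},\quad \rho_1=\frac{s}{2s+2q},\quad \rho_2=\frac{1+a\beta/q}{2+q/s+a}. \tag{3}$$
For regressors bounded away from zero we put $a=\infty$ and $\rho_2=\beta/q$. When $\rho_2<\rho_1$, no estimator improves on the first step of RS by more than a constant factor.

Informally, an individual observed near the point is useful only if $X^\top m(Z)$ in a second period can be accounted for to the required accuracy $\epsilon$. This can happen because $Z$ is again near the point, which gives $\rho_1$. Otherwise $m(Z)$ must be borrowed from other individuals. They lie at distance about $N^{-1/q}$, so we need $|X|N^{-\beta/q}\le\epsilon$, which gives $\rho_2$. The main work is to prove that no other use of the data gives a larger exponent.

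Earlier work on (1), including Sun et al. (2009) and Yao et al. (2024), gives upper bounds for globally smooth coefficients. We know of no earlier lower bound under pointwise smoothness other than the cross-sectional one. A series pilot followed by one kernel step was used by Horowitz and Mammen (2004), and for panels by Yao et al. (2024). For additive models under integrated loss, Wahl (2014, Corollary 4) proved that the analogue of $\beta/q>\rho_0$ suffices for the oracle rate. Our contribution is the exponent below that threshold, including the optimality of the product kernel.

Conditional two-point bounds are standard; see Armstrong and Kolesár (2018). Perturbing the design together with the regression function follows Robins et al. (2009). The closest technique is that of Aronow and Lopatto (2026) for variance estimation. They also match moments on small clusters of observations, use product representations, and reweight the prior to cancel a normalizing constant. Here the perturbation has to travel along chains of individuals who join distant points. We realize it as a posterior mean and then cancel the odd posterior cumulants.

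Section 2 defines the estimators and Section 3 states the main results. Section 4 treats the tuning parameters and the pilot, and Section 5 concludes. Proofs are in the Appendix.

## 2 Statistical model and estimation procedures

Let $T\ge2$ be fixed and $Z_{it}\in\mathcal Z=[-1/2,1/2]^q$. The target is $m(0)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm on $\mathbb R^q$. Put $D_i=(X_{it},Z_{it})_{t\le T}$ and $\mathbb D=(D_1,\dots,D_N)$.

Let $K\ge0$ be a bounded kernel supported in $[-1,1]^q$ with $\int K=1$, and put $K_{it}=K(Z_{it}/h)$. Let $\Phi(z)$ list the monomials of degree less than $s$, starting with $1$, and put $R_{it}=\Phi(Z_{it}/h)\otimes X_{it}$. The *product-kernel estimator* $\hat m$ consists of the first $d$ coordinates of the minimizer of
$$\sum_{i}\sum_{t\ge2}(\Delta Y_{it}-\vartheta^\top\Delta R_{it})^2K_{it}K_{i,t-1}. \tag{4}$$
For $s=2$ it is the first-step estimator of RS with bandwidth matrix $h^2I$.

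For the second estimator, fix $\zeta\in(0,1)$ and divide $\mathcal Z$ into $J\asymp N^{1-\zeta}$ equal cubes. The pilot $\check m$ minimizes
$$\sum_i\{\Delta Y_{i2}-X_{i2}^\top g(Z_{i2})+X_{i1}^\top g(Z_{i1})\}^2$$
over functions $g$ that are polynomials of degree at most $\beta$ on each cube. Given $\tau\in(0,1]$, the *trimmed backfitting estimator* $\tilde m$ consists of the first $d$ coordinates of the minimizer of
$$\sum_i\sum_{t\ge2}\{\Delta Y_{it}+X_{i,t-1}^\top\check m(Z_{i,t-1})-\vartheta^\top R_{it}\}^2K_{it}\,1\{|X_{i,t-1}|\le\tau\}. \tag{5}$$
Trimming keeps the observations in which the error of the pilot is multiplied by a small regressor. The *oracle* $\tilde m^o$ is defined by (5) with $m$ in place of $\check m$. An estimator is set to zero if its normal equations are singular.

## 3 Asymptotic properties and the minimax exponent

We use the following assumptions.

**(A.1)** The $D_i$ are independent with a common law $P\in\mathcal P(B)$. This means that $B^{-1}\le dP/dP_*\le B$, where $P_*=(\nu\otimes\mathrm{Leb}_{\mathcal Z})^{\otimes T}$.

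**(A.2)** The probability measure $\nu$ is supported in the unit ball of $\mathbb R^d$ and has a nonsingular covariance matrix $\Sigma$. Either $\nu(|x|\le u)\asymp u^a$ on $(0,1]$ for some $a\in[0,\infty)$, or $|x|$ is bounded away from zero and $a=\infty$.

**(A.3)** The $v_{it}$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of $\mathbb D$. The $\mu_i$ are unrestricted.

**(A.4)** For given $s>0$, $\beta\in[0,s]$ and $L>0$, the function $m$ belongs to the class $\mathcal M(L)$ defined by two conditions:

* $|m(z)-p_m(z)|\le L\|z\|^s$ on $\mathcal Z$ for some polynomial $p_m$ of degree less than $s$;
* the Hölder norm of order $\beta$ of $m$ is at most $L$. For $\beta=0$ this means that $m$ is measurable and $|m|\le L$.

Assumption (A.1) allows serial dependence and dependence between $X$ and $Z$. Like the rank condition of RS, (A.2) excludes a constant regressor. An atom at the origin gives $a=0$, and a Lebesgue density bounded above and below near the origin gives $a=d$. In (A.4), $\beta=0$ gives the bounded functions in the Taylor class, and $\beta=s$ gives ordinary global smoothness. Without fixed effects the optimal rate is $N^{-\rho_0}$ for every $\beta$ and $a$.

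**Theorem 3.1** *Assume (A.1)–(A.4) and $h\to0$. The following statements hold uniformly over $\mathcal P(B)$, with suprema taken over $m\in\mathcal M(L)$.*

*(i) If $Nh^{2q}\to\infty$, then*
$$\sup E\{|\hat m-m(0)|^2\mid\mathbb D\}=O_p\big(h^{2s}+(Nh^{2q})^{-1}\big).$$

*(ii) If $n_h:=Nh^q\nu(|x|\le\tau)\to\infty$, then*
$$\sup E\{|\tilde m^o-m(0)|^2\mid\mathbb D\}=O_p(h^{2s}+n_h^{-1}),$$
$$\sup E\{|\tilde m-\tilde m^o|^2\mid\mathbb D\}=O_p(\tau^2J^{-2\beta/q})+o_p(n_h^{-1}).$$

To compare these estimators with all others, fix any $P_0\in\mathcal P(B)$ and any $\kappa\in(0,1/2]$. Define
$$\mathcal R_N^c(\epsilon)=E_{P_0}\Big[\inf_{\bar m}\sup_{m,\mu}\Pr\{|\bar m-m(0)|\ge\epsilon\mid\mathbb D\}\Big],$$
$$\mathcal R_N^u(\epsilon)=\inf_{\bar m}\ \sup_{|dP/dP_0-1|\le\kappa}\ \sup_{m,\mu}\Pr\{|\bar m-m(0)|\ge\epsilon\}.$$
The infima run over all estimators, and the expectation is an outer one if necessary. The first criterion conditions on the covariates, as the bias and variance results of RS do. It applies even when $P_0$ is smooth and known. The second is the ordinary risk when the covariate law is known only up to a small relative error.

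**Theorem 3.2** *Assume (A.1)–(A.4) with Gaussian errors, and let $\rho$ be given by (3). For $\mathcal R_N=\mathcal R_N^c$ and for $\mathcal R_N=\mathcal R_N^u$,*
$$\mathcal R_N(N^{-r})\to0\quad\text{if } r<\rho,\qquad \liminf_{N\to\infty}\mathcal R_N(N^{-r})\ge\tfrac12\quad\text{if } r>\rho.$$

When $\rho_2<\rho_1$ we obtain the exact order.

**Theorem 3.3** *Under the conditions of Theorem 3.2, suppose that $\rho_2<\rho_1$. Then $\hat m$ with $h\asymp N^{-1/(2s+2q)}$ has error $O_p(N^{-\rho_1})$ uniformly, and for both criteria*
$$\lim_{c\downarrow0}\liminf_{N\to\infty}\mathcal R_N(cN^{-\rho_1})\ge\tfrac12 .$$

The setting closest to Fan (1993) is $s=2$ and $\beta=0$.

**Corollary 3.1** *Under the conditions of Theorem 3.2 with $s=2$ and $\beta=0$,*
$$\rho=\frac{2}{4+q+\min(q,2a)}.$$
*The first-step estimator of RS attains the exact minimax rate if $q<2a$. This holds in every dimension if the regressors are bounded away from zero. It holds for $q<2d$ if they have a density bounded above and below near the origin.*

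Thus fixed effects add $\min(q,2a)$ dimensions to this problem. More generally, $\rho_2$ is a weighted average of $\rho_0$ and $\beta/q$. The exponent therefore equals $\rho_0$ exactly when $a=0$ or $\beta\ge sq/(2s+q)$. For example, let $s=2$ and $q=d=a=1$. Then $\rho=1/3$ for $\beta\le1/6$, $\rho=2(1+\beta)/7$ for $1/6\le\beta\le2/5$, and $\rho=2/5$ for larger $\beta$.

The unconditional bound needs $\kappa>0$. Suppose that $P$ is known. Let $\bar x$ be the mean of $\nu$, and let $K^*$ be a bounded, compactly supported kernel that reproduces polynomials of degree less than $s$. Then
$$\frac1{Nh^q}\sum_i\frac{dP_*}{dP}(D_i)\,\Sigma^{-1}(X_{i2}-\bar x)K^*(Z_{i2}/h)\Delta Y_{i2}$$
has mean $\int K^*(u)m(hu)\,du=m(0)+O(h^s)$ and variance $O((Nh^q)^{-1})$. It attains $N^{-\rho_0}$ unconditionally for every $\beta$ and $a$. This is an instance of the phenomenon described by Robins and Ritov (1997).

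## 4 Choice of the bandwidths and of the pilot

Theorem 3.1(i) gives the rate $N^{-\rho_1}$ at $h\asymp N^{-1/(2s+2q)}$. For $0<r<\min(\rho_0,\rho_2)$, use $\tilde m$ with
$$h=N^{-r/s},\qquad \tau=\min\{1,N^{-r}J^{\beta/q}\}. \tag{6}$$
Both bias terms are then $O(N^{-r})$. If $\tau=1$, then $n_h=N^{1-rq/s}\ge N^{2r}$ because $r<\rho_0$. This case applies when $a=\infty$ and $\zeta$ is small. If $\tau<1$ and $a<\infty$, then
$$n_h\asymp N^{1-rq/s-a\{r-(1-\zeta)\beta/q\}},$$
which exceeds $N^{2r}$ for small $\zeta$ because $r<\rho_2$. In either case the conditional mean squared error is $O_p(N^{-2r})$ uniformly.

If $\beta/q>\rho_0$, take $\tau=1$, $h\asymp N^{-1/(2s+q)}$ and $\zeta$ such that $(1-\zeta)\beta/q>\rho_0$. Theorem 3.1(ii) gives $\tilde m-\tilde m^o=o_p(N^{-\rho_0})$. Hence $\tilde m$ is oracle efficient in every dimension, with no smoothness condition on the covariate density.

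The pilot matters here. RS use the product-kernel estimator itself, with a bandwidth $h_0=o(h)$, as their condition (B.2) requires. However, that pilot only ever uses the roughly $Nh_0^q$ observations with $Z_{it}\approx Z_{i,t-1}$, at whatever point it is evaluated.

**Proposition 4.1** *Assume (A.1)–(A.3) with $d=1$ and stationary covariates, and let $f$ be the density of $Z_{it}$. Suppose that*
$$b_0(z)=E(X_{it}^2\mid Z_{it}=z)f(z)\quad\text{and}\quad b_1(z)=E(X_{it}X_{i,t-1}\mid Z_{it}=z)f(z)$$
*are continuous at $0$, with $b_1(0)\ne0$. In (5) take $s=2$ and $\tau=1$, and replace $\check m(z)$ by the estimator (4) centered at $z$ with bandwidth $h_0$. Let $h\to0$, $h_0/h\to0$ and $Nh_0^q\to\infty$. Then there is $c>0$ such that, with probability tending to one, the conditional variance of the resulting estimator is at least $c/(Nh_0^q)$ whenever the pilot's normal equations are nonsingular.*

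This bound is of larger order than the oracle variance $(Nh^q)^{-1}$. The oracle efficiency asserted in Theorem 3.3 of RS therefore does not hold in general, even for constant $m$. An example has i.i.d. uniform $Z_{it}$ and an independent stationary Markov chain $X_{it}=\pm1$ with mean zero and autocorrelation $1/2$.

## 5 Conclusion

Under (A.1)–(A.4) with Gaussian errors, fixed effects make the accuracy attainable at one point depend on the smoothness of $m$ elsewhere and on how often the regressors are small. Formula (3) gives the exponent. When $\rho_2<\rho_1$, the doubled dimension of the product kernel is unavoidable. For $\rho_1\le\rho_2\le\rho_0$ we have not determined the factors of order $N^{o(1)}$. We also leave open adaptation to $(s,\beta,a)$, and the unconditional rate when the covariate density has a known degree of smoothness.

## 6 Appendix

Constants $c$ and $C$ do not depend on $N$, and $N$ is taken sufficiently large. The phrase "with high probability" means with probability tending to one, uniformly over $\mathcal P(B)$.

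### Proof of Theorem 3.1

(i) Let $\mathcal A$ be the Gram matrix of (4). Write $\vartheta^\top R_{it}=X_{it}^\top p_\vartheta(Z_{it}/h)$, where $p_\vartheta$ is a polynomial. Under $P_*$, the variance of $\vartheta^\top\Delta R_{it}$ given the $Z$'s is at least $(p_\vartheta^\top\Sigma p_\vartheta)(Z_{it}/h)$. Hence
$$\vartheta^\top E(\mathcal A)\vartheta\ge cNh^{2q}\int K|p_\vartheta|^2\ge cNh^{2q}|\vartheta|^2 .$$
The entries of $\mathcal A$ have variance $O(Nh^{2q})$, so $\mathcal A\succeq cNh^{2q}I$ with high probability. Then $\hat m$ is a linear combination of $O_p(Nh^{2q})$ differences $\Delta Y_{it}$, with weights of size at most $C/(Nh^{2q})$. It reproduces $p_m$, and the remainder is $O(h^s)$ at both arguments. The covariance matrix of the $\Delta v_{it}$ has norm at most $4\sigma^2$. This proves (i).

(ii) The same argument shows that the Gram matrix of (5) is at least $cn_hI$ with high probability. Its weights $W_{it}\in\mathbb R^d$ therefore satisfy
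$$|W_{it}|\le Cn_h^{-1}1\{\|Z_{it}\|\le h,\ |X_{i,t-1}|\le\tau\},\qquad\sum|W_{it}|=O_p(1). \tag{7}$$
This gives the bound for $\tilde m^o$. Moreover,
$$\tilde m-\tilde m^o=\sum W_{it}X_{i,t-1}^\top(\check m-m)(Z_{i,t-1}). \tag{8}$$

Let $(\psi_k)$ be an $L^2$-orthonormal basis of the pilot space, with each $\psi_k$ supported on one cube and $|\psi_k|\le C\sqrt J$. It has $O(J)$ elements. Put
$$\Psi_i=\big(X_{i2}^\top\psi_k(Z_{i2})-X_{i1}^\top\psi_k(Z_{i1})\big)_k,\qquad \hat G=N^{-1}\sum_i\Psi_i\Psi_i^\top,\qquad G=E\hat G .$$
As in (i), $cI\preceq G\preceq CI$. Write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the maximal absolute row sum.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). If $\Xi_i$ are independent, centered, symmetric $n\times n$ matrices with $\|\Xi_i\|_2\le b$ and $\|\sum E\Xi_i^2\|_2\le V$, then
$$\Pr\Big(\big\|\sum\Xi_i\big\|_2\ge y\Big)\le2n\exp\{-y^2/(2V+2by/3)\}.$$
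Here $b,V\le CJ/N$, so $\|\hat G-G\|_2\le N^{-\zeta/3}$ with high probability. By Chernoff's bound, with high probability every cube contains at most $CN/J$ observations, and then $\|\hat G\|_\infty\le C$. Taking expected counts gives $\|G\|_\infty\le C$.

Next write $G=G_0-G_1$, where $G_0$ collects products from the same period. The matrix $G_0$ is block diagonal with blocks of bounded size, and $G_0\succeq cI$. The entries of $G_1$ are $O(1/J)$ by (A.1). Hence $\|G_1G^{-1}\|_\infty\le C$, and the identity $G^{-1}=G_0^{-1}(I+G_1G^{-1})$ gives $\|G^{-1}\|_\infty\le C$. For $\Gamma=G^{-1}(G-\hat G)$ we have
$$\|\Gamma^k\|_\infty\le\min\{C^k,\ C\sqrt J(CN^{-\zeta/3})^k\}.$$
Use the first bound for $k\le3/\zeta$ and the second for larger $k$. Since $\hat G^{-1}=\sum_{k\ge0}\Gamma^kG^{-1}$, it follows that $\|\hat G^{-1}\|_\infty\le C$.

Each $m\in\mathcal M(L)$ is the sum of an element of the pilot space and a remainder bounded by $CJ^{-\beta/q}$. The remainder contributes at most $CJ^{-1/2-\beta/q}$ to each coordinate of $N^{-1}\sum\Psi_i\Delta Y_{i2}$. Consequently $\sup_z|E\{\check m(z)\mid\mathbb D\}-m(z)|\le CJ^{-\beta/q}$. By (7), the conditional mean of (8) is $O_p(\tau J^{-\beta/q})$ uniformly in $m$.

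The coefficients of $\check m$ have conditional covariance $2\sigma^2\hat G^{-1}/N$. For a cube $I$, let $N_I$ count the pairs $(i,t)$ for which the indicator in (7) equals one and $Z_{i,t-1}\in I$. The conditional variance of (8) is at most $CJ(Nn_h^2)^{-1}\sum_IN_I^2$. Since $EN_I^2\le C(n_h/J+n_h^2/J^2)$, this is
$$O_p\{J/(Nn_h)+1/N\}=o_p(1/n_h).\qquad\blacksquare$$

### Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 on $\mathcal P(2B)$, the choices in Section 4, and Markov's inequality. We turn to the lower bound, with $\epsilon=N^{-r}$ and $r>\rho$.

**Step 1: two hypotheses.** For $g:\mathcal Z\to\mathbb R^d$, let $\mathcal L_ig\in\mathbb R^T$ be the vector $(X_{it}^\top g(Z_{it}))_t$ minus its average. Take $m=\pm g$ and $\mu_i=\mp T^{-1}\sum_tX_{it}^\top g(Z_{it})$. Then $Y_i=\pm\mathcal L_ig+v_i$, and given $\mathbb D$ the total variation distance between the two laws satisfies
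$$\mathrm{TV}\le\sigma^{-1}\Big(\sum_i|\mathcal L_ig|^2\Big)^{1/2}. \tag{9}$$
If $|g(0)|=\epsilon$, every estimator errs by at least $\epsilon$ with probability at least $(1-\mathrm{TV})/2$ under one of the hypotheses. The same holds for two mixtures on which $m(0)$ takes these two values.

Fix a unit vector $\mathbf e$ and a smooth $\varphi:\mathbb R^q\to[0,1]$ that equals $1$ for $\|z\|\le1/2$ and $0$ for $\|z\|\ge1$. Put
$$g_0(z)=\epsilon\varphi(z/h)\mathbf e,\qquad h=C_0\epsilon^{1/s}.$$
For large $C_0$ we have $g_0\in\mathcal M(L/2)$. Also $E\sum_i|\mathcal L_ig_0|^2\le CN\epsilon^{2+q/s}$, which settles the case $r>\rho_0$.

We may thus assume $\max(\rho_1,\rho_2)<r\le\rho_0$. In particular $a>0$, so $X_{it}\ne0$ almost surely. Because $r>\rho_2$, we can choose $a'\in(0,a)$ large enough and then $\eta>0$ small enough that
$$1-r(2+q/s)-a'\{r-2\eta-(1+\eta)\beta/q\}<0 .$$
Fix an integer $k_0>1/\eta$. For some $\eta'\in(0,\eta]$, to be chosen below, put
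$$\ell=N^{-(1+\eta)/q},\qquad A=N^{-\eta}\ell^\beta,\qquad\Lambda=N^{\eta'}.$$
These choices give
$$N\epsilon^{2+q/s}(\Lambda\epsilon/A)^{a'}\to0. \tag{10}$$
The probability bounds in Steps 2 and 3 hold uniformly over $P\in\mathcal P(2B)$.

**Step 2: sites, clusters and chains.** A *site* is a point $j\in\mathbb Z^q$ with $\|j\|\le1/\ell$. Put
$$\varphi_j(z)=\varphi(z/\ell-j),\qquad A_j=\min\{A,\|\ell j\|^s\}\,1\{\|j\|\ge2\}.$$
At most $3^q$ of these bumps overlap. If $\|j\|\ge2$, then $\|z\|\ge\|\ell j\|/2$ on the support of $\varphi_j$. Hence there is $c_*\in(0,1)$ such that
$$|c_j|\le c_*A_j\text{ for all }j\quad\Longrightarrow\quad g_0+\sum_jc_j\varphi_j\in\mathcal M(L),\text{ with value }\epsilon\mathbf e\text{ at }0. \tag{11}$$

Let $j(z)$ be $z/\ell$ rounded coordinatewise. Call $z$ and $z'$ *adjacent* if $\|j(z)-j(z')\|\le1$. Then $\varphi_{j(z)}(z)=1$, and $\varphi_{j(z)}(z')=0$ unless $z'$ is adjacent to $z$.

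The *ports* of individual $i$ are the sites $j(Z_{it})+o$, indexed by $t\le T$ and $o\in\{-1,0,1\}^q$. Link two individuals if they have a port at the same site, and call the connected components *clusters*.

A *root* is a pair $(i,t)$ with $\|Z_{it}\|\le h$. A *chain* of length $k$ is a sequence of $k$ distinct individuals, each with an entry period and a different exit period. Write $(x_l,z_l)$ and $(x_l',z_l')$ for the entry and exit covariates of the $l$th individual. We require that the first entry is a root, and that $z_l$ is adjacent to $z_{l-1}'$ for $l\ge2$.

Let $\mathcal E$ be the event that

* (E1) every cluster has at most $k_0$ members;
* (E2) in no chain is the last exit point adjacent to any other observation of an individual on that chain.

Counting trees on $k_0+1$ individuals shows that (E1) fails with probability at most $CN^{k_0+1}\ell^{qk_0}=CN^{1-\eta k_0}$. For (E2), integrate first over $z_k'$ and then over $z_k,\dots,z_1$. The expected number of offending chains of length $k\le k_0$ is at most $Ch^q(N\ell^q)^k$. Hence $\Pr(\mathcal E)\to1$.

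**Step 3: the conditional bound.** Work on $\mathcal E$. For a chain $\gamma$ of length $k$, let $\gamma^-$ be the chain without its last individual. Starting from $g_\emptyset=g_0$, define
$$g_\gamma=\{x_k^\top g_{\gamma^-}(z_k)\}\frac{x_k'}{|x_k'|^2}\,\varphi_{j(z_k')}.$$
Then
$$x_k'^\top g_\gamma(z_k')=x_k^\top g_{\gamma^-}(z_k),\qquad \sup|g_\gamma|\le\epsilon\Big/\prod_{l\le k}|x_l'|. \tag{12}$$

Let $\langle x\rangle$ be the largest integer power of $2$ not exceeding $|x|$. Call $\gamma$ *blocked* if $A_{j(z_k')}\prod_l\langle x_l'\rangle<\Lambda\epsilon$. Call a root *free* if no chain starting from it is blocked. Set
$$g=g_0+\sum_{\gamma\text{ with a free root}}g_\gamma=g_0+\sum_jc_j\varphi_j .$$
All chains that end at a given site lie in one cluster, so their number is bounded. By (12), $|c_j|\le CA_j/\Lambda$, and (11) applies.

Consider the contributions to the vector $(X_{it}^\top g(Z_{it}))_t$. Suppose that $\gamma$ does not contain $i$ and that $Z_{it}$ is adjacent to its last exit point. Then $\gamma$ has $T-1$ extensions that enter $i$ at period $t$. By (12), their contributions at their own exit periods all equal the contribution of $\gamma$ at $t$. Together these $T$ contributions form a constant vector, which $\mathcal L_i$ removes. The same holds for the contribution of $g_0$ at a free root.

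By (E2), a chain containing $i$ contributes to this vector only at its own last exit, and that contribution has been counted exactly once. Only the contributions of $g_0$ at roots that are not free remain. Therefore
$$|\mathcal L_ig|^2\le\epsilon^2\,\#\{t:(i,t)\text{ is a root that is not free}\}. \tag{13}$$

To count blocked chains, let $z$ be uniform on $\mathcal Z$, and let $\Pi$ be an independent product of $k\le k_0$ independent copies of $|x|$ under $\nu$. By (A.2), $E\Pi^{-a'}<\infty$. For $\|z\|\ge2\ell$ we have $A_{j(z)}\ge\min\{A,(\|z\|/2)^s\}$. Hence
$$\Pr(A_{j(z)}\Pi<2^k\Lambda\epsilon)\le C\ell^q+\Pr(\Pi<C\Lambda\epsilon/A)+\Pr(\|z\|^s\Pi<C\Lambda\epsilon). \tag{14}$$
The second term is at most $C(\Lambda\epsilon/A)^{a'}$ by Markov's inequality. Conditioning on $\Pi$ bounds the third by $C(\Lambda\epsilon)^{\min(a',q/s)}$. Since $A\le1$ and $\ell^q=o(\epsilon^{q/s})$, the sum is at most $CF_N(\Lambda)$, where
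$$F_N(\Lambda)=(\Lambda\epsilon)^{q/s}+(\Lambda\epsilon/A)^{a'}.$$
Integrating over the entry points first, we obtain
$$E\,\#\{\text{blocked chains of length }k\}\le CN\epsilon^{q/s}N^{-\eta(k-1)}F_N(\Lambda). \tag{15}$$
By (10), (13), (15) and $r>\rho_1$, a small enough $\eta'$ gives
$$E\Big[1_{\mathcal E}\sum_i|\mathcal L_ig|^2\Big]\le CN\epsilon^{2+q/s}F_N(\Lambda)\to0. \tag{16}$$
With (9), this proves the bound for $\mathcal R_N^c$.

The function $g$ depends on $\mathbb D$, so it cannot be used directly for $\mathcal R_N^u$. The remaining steps imitate it by a prior that is fixed before sampling.

**Step 4: a product representation of $c_j$.** A *pattern* $\pi$ of order $k$ consists of functions $f_1,\dots,f_k$ of one individual's covariates, with values in $[-1,1]$, together with finitely many equations. Each equation sets a specified port of the $l$th individual equal either to a specified port of the $l'$th, where $l'\ne l$, or to a site variable $j$. The equations must form a connected graph on $\{0,1,\dots,k\}$, where $0$ stands for $j$. Define
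$$U_{\pi j}=\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{l=1}^kf_l(D_{i_l})\,1\{\text{all equations hold}\}.$$
Every contributing tuple lies in the cluster that has a port at $j$. Thus, on $\mathcal E$, patterns of order above $k_0$ vanish.

We claim that there are at most $(\log N)^C$ nonrandom patterns of order at most $k_0$, and nonrandom vectors $b_{\pi j}$ with $|b_{\pi j}|\le C$, such that on $\mathcal E$
$$c_j=\frac{A_j}{\Lambda}\sum_\pi b_{\pi j}U_{\pi j}\qquad\text{for all }j. \tag{17}$$

First sum the coefficients of all unblocked chains that end at $j$. Classify these chains by their length, their periods, the offsets $o_l=j(z_{l-1}')-j(z_l)$, and the values $y_l=\langle x_l'\rangle$. For an unblocked chain each $y_l$ lies in $[\epsilon,1]$, so there are $O((\log N)^{k_0})$ classes. Within a class, the coefficient of $g_\gamma$ is
$$\epsilon\varphi(z_1/h)\,x_1^\top\mathbf e\ \prod_{l=2}^k\Big\{\varphi_{j(z_l)+o_l}(z_l)\frac{x_l^\top x_{l-1}'}{|x_{l-1}'|^2}\Big\}\frac{x_k'}{|x_k'|^2}.$$
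Expand the inner products in coordinates. The coordinates of $y_lx_l'/|x_l'|^2$ lie in $[-1,1]$. Each coordinate of the class sum is therefore $\epsilon/\prod_ly_l$ times a bounded number of pattern statistics. The class is unblocked exactly when this nonrandom factor is at most $A_j/\Lambda$; otherwise we give it coefficient zero.

It remains to insert the indicator that the root is free. On $\mathcal E$, the number $n_b$ of blocked chains from a root is an integer bounded by a constant $n_*$. The indicator therefore equals $\prod_{n=1}^{n_*}(1-n_b/n)$. Write $n_b$ as the number of all chains from the root minus the number of unblocked ones, and classify the latter as above. Each term is a sum, over chains from that root, of products of one-individual indicators and port equations.

Multiply out, and split each resulting sum according to which individuals coincide. For coinciding individuals, multiply their functions and absorb any equation between them into the product. The equations stay connected, and the number of terms stays bounded by a power of $\log N$. This proves (17).

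**Step 5: a pattern as a posterior mean.** Fix a pattern of order $k$. To each equation $e$ attach independent uniform signs $\theta^e_j$, one for each site. Define
$$S_j=\prod_{e\ni0}\theta^e_j,\qquad w_l(D)=f_l(D)\prod_{e\ni l}\theta^e_{j_{e,l}(D)},\qquad w=\frac1k\sum_{l=1}^kw_l,$$
where $j_{e,l}(D)$ is the port of the $l$th individual that appears in $e$. Let $\mathbb Q_u$ be the law of the signs with weights proportional to $\prod_i\{1+uw(D_i)\}$. Since $w(D_i)$ involves only signs at the ports of $i$, the signs belonging to different clusters are independent under $\mathbb Q_u$.

If $j$ is a port of a cluster $\mathcal C$, then
$$E_{\mathbb Q_u}S_j=\frac{E\big[S_j\prod_{i\in\mathcal C}\{1+uw(D_i)\}\big]}{E\big[\prod_{i\in\mathcal C}\{1+uw(D_i)\}\big]}, \tag{18}$$
where the expectations on the right are over uniform signs.

Consider a term of the numerator in which $w_l$ occurs $n_l$ times, and put $n_0=1$. It vanishes unless $n_l+n_{l'}$ is even for every equation joining $l$ and $l'$. By connectedness, all the $n_l$ must then be odd. Hence no power of $u$ below $u^k$ occurs, and in the coefficient of $u^k$ each $w_l$ occurs once. That coefficient is $k^{-k}U_{\pi j}$, because $E\theta^e_j\theta^e_{j'}=1\{j=j'\}$.

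On $\mathcal E$, for complex $|u|\le1/(4k_0)$, the product in (18) is within $1/3$ of one. So (18) is analytic and bounded by $2$ on that disc, and its Taylor series begins with $k^{-k}U_{\pi j}u^k$.

Put $\delta=N^{-\eta'/(2k_0)}$, and fix an integer $M\ge k_0$ with $\delta^{M+1-k_0}\le N^{-2}$. For $k\le k_0$, solve the Vandermonde system
$$\sum_{n=0}^M\lambda_{kn}(n/M)^l=k^k1\{l=k\},\qquad l=0,\dots,M.$$
Cauchy's estimate for the Taylor remainder gives
$$\delta^{-k}\sum_{n=0}^M\lambda_{kn}E_{\mathbb Q_{\delta n/M}}S_j=U_{\pi j}+O(N^{-2}). \tag{19}$$

**Step 6: the priors.** We need a finite list of reals $\alpha_p$ with
$$\sum_p\alpha_p=1,\qquad\sum_p\alpha_p^l=0\quad\text{for odd }l\text{ with }3\le l\le M. \tag{20}$$
Start from the list $(1)$. For each such $l$ in turn, replace every entry $\alpha$ by the three entries $\alpha,\alpha,-2^{1/l}\alpha$. This multiplies the power sum of odd order $l'$ by $2-2^{l'/l}$, which vanishes exactly when $l'=l$. A final rescaling gives (20).

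Take an independent copy of the signs of Step 5 for every triple $(\pi,n,p)$, and let $\theta$ collect all of them. Writing $k(\pi)$ for the order of $\pi$, define
$$H_\theta(D)=\prod_{\pi,n,p}\Big\{1+\frac{\delta n}{M}w^{\pi np}(D)\Big\},\qquad dP_\theta=\frac{H_\theta\,dP_0}{\int H_\theta\,dP_0},$$
$$g_\theta=g_0+\sum_j\varphi_j\frac{A_j}{\Lambda}\sum_{\pi,n,p}b_{\pi j}\,\alpha_p\,\lambda_{k(\pi)n}\,\delta^{-k(\pi)}S_j^{\pi np}. \tag{21}$$
Uniformly in $\theta$ we have $|\log H_\theta|\le\delta(\log N)^C\to0$, so $|dP_\theta/dP_0-1|\le\kappa$. The coefficient of $\varphi_j$ is at most $A_jN^{-\eta'/2}(\log N)^C$. By (11), $g_\theta\in\mathcal M(L)$ and $g_\theta(0)=\epsilon\mathbf e$.

Give $\theta$ prior probability proportional to $(\int H_\theta\,dP_0)^N$. Under the two hypotheses the covariate law is $P_\theta$ and $m=\pm g_\theta$, with $\mu_i$ as in Step 1. The law of $\mathbb D$ is the same under both. It is a mixture of i.i.d. laws from $\mathcal P(2B)$, so $\Pr(\mathcal E)\to1$ and (16) still hold.

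The normalizing constants cancel in the posterior of $\theta$ given $\mathbb D$. This posterior is therefore proportional to $\prod_iH_\theta(D_i)$, which makes it the product over $(\pi,n,p)$ of the laws $\mathbb Q_{\delta n/M}$. By (17) and (19), the posterior mean $\bar g$ of $g_\theta$ satisfies
$$|\mathcal L_i(\bar g-g)|\le N^{-1}\quad\text{for all }i,\text{ on }\mathcal E. \tag{22}$$

**Step 7: comparison of the mixtures.** Condition on $\mathbb D\in\mathcal E$. The vectors $\xi_{\mathcal C}=(\mathcal L_i(g_\theta-\bar g))_{i\in\mathcal C}$ are independent across clusters. Each is centered, has dimension at most $k_0T$, and has norm at most $CA\le CN^{-\eta}$.

Moreover, $\xi_{\mathcal C}=\sum_p\alpha_p\xi^{(p)}_{\mathcal C}$ with i.i.d. vectors $\xi^{(p)}_{\mathcal C}$. By (20), all its joint cumulants of odd order at most $M$ vanish. Hence $\xi_{\mathcal C}$ and $-\xi_{\mathcal C}$ have the same moments up to order $M$. Expand the Gaussian density of $v_{\mathcal C}$ to order $M$ in the shift. The remainder has $L^1$ norm at most $C|\xi_{\mathcal C}|^{M+1}$, so
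$$\mathrm{TV}(\xi_{\mathcal C}+v_{\mathcal C},\,-\xi_{\mathcal C}+v_{\mathcal C})\le CN^{-\eta(M+1)}.$$

In stacked notation the responses are $\pm(\mathcal L\bar g+\xi)+v$. Change the sign of $\mathcal L\bar g$ first, and then the sign of $\xi$. The conditional total variation distance is at most
$$\sigma^{-1}\Big(\sum_i|\mathcal L_i\bar g|^2\Big)^{1/2}+CN^{1-\eta(M+1)}. \tag{23}$$
Its expectation over $\mathcal E$ tends to zero by (16), (22) and $M>1/\eta$. Step 1 now gives the bound for $\mathcal R_N^u$. $\blacksquare$

### Proof of Theorem 3.3

The upper bound is Theorem 3.1(i). For the lower bound, repeat the preceding construction with $r=\rho_1$ and $\epsilon=cN^{-\rho_1}$. The condition $\rho_2<\rho_1$ implies $a>q/s$, so we may take $a'>q/s$ in (10). Choose $\eta'\le\eta$ with
$$\eta'q/s<(\eta/3)\min\{1,\,a'-q/s\}.$$
Everything remains valid except the convergence in (16), which fails because of the factor $\Lambda^{q/s}$. We remove this factor with a second perturbation.

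Let $\Lambda_0\ge1$ be a constant. Call a root $(i,t)$ *marginal* if

* (a) one of its chains of length one is blocked;
* (b) none of these chains is blocked when $\Lambda$ is replaced by $\Lambda_0$;
* (c) $|X_{it'}|\ge N^{-\eta/3}$ for all $t'\ne t$.

This property depends on $D_i$ alone, and a marginal root is not free. Let $g'$ be the sum of $g_\gamma$ over the chains of length one from marginal roots. Its coefficient at $j$ has the form
$$\frac{A_j}{\Lambda_0}\sum_{t'}\sum_if_{t'}(D_i)1\{j(Z_{it'})=j\}.$$
Here $f_{t'}(D_i)=0$ unless $i$ has a marginal root, and $|f_{t'}|\le T$ by (b). By (c), each summand, including the factor $A_j/\Lambda_0$, has norm at most $T\epsilon N^{\eta/3}$. This is a representation of type (17) with $dT$ patterns of order one.

Add these patterns to $H_\theta$ and to (21), with $\Lambda_0$ and a constant $\delta_0$ in place of $\Lambda$ and $\delta$. Their number is bounded. We can therefore take $\delta_0$ small enough to keep $|dP_\theta/dP_0-1|\le\kappa$, and then $\Lambda_0$ large enough for (11) to apply. Neither constant depends on $c$.

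For one of these patterns, with function $f$ and period $t'$, (18) becomes
$$E_{\mathbb Q_u}S_j=\tanh\Big(\sum_{i:\,j(Z_{it'})=j}\operatorname{artanh}\{uf(D_i)\}\Big).$$
This equals $uU_{\pi j}$ when the sum has at most one term. In all cases its modulus is at most $u\sum|f(D_i)|$, with the sum over the same individuals.

Let $\bar g'$ be the posterior mean of the added part. At the observations of a cluster, it equals $g'$ if the cluster is a singleton. It is zero if the cluster has no marginal root, and it is $O(\epsilon N^{\eta/3})$ otherwise. In a singleton cluster, the argument for (13) shows that $g'$ cancels the contributions of the marginal roots. Hence, on $\mathcal E$,
$$\sum_i|\mathcal L_i(g+\bar g')|^2\le C\epsilon^2(N_1+N^{2\eta/3}N_2).$$
Here $N_1$ counts the roots that are neither free nor marginal, and $N_2$ counts the marginal roots in clusters with at least two members.

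A given individual is linked to another with conditional probability at most $CN\ell^q=CN^{-\eta}$. So (15) gives $EN_2\le CN\epsilon^{q/s}N^{-\eta}F_N(\Lambda)$.

A root counted by $N_1$ has a blocked chain of length at least two, or violates (b), or satisfies (a) and violates (c). The first two cases are covered by (15). For the third, put $\underline x=\min_{t'\ne t}|X_{it'}|$ and use
$$E\big[\underline x^{-q/s}1\{\underline x<N^{-\eta/3}\}\big]\le CN^{-\eta(a'-q/s)/3}$$
in the last term of (14). This gives
$$E[1_{\mathcal E}N_1]\le CN\epsilon^{q/s}\Big\{N^{-\eta}F_N(\Lambda)+F_N(\Lambda_0)+(\Lambda\epsilon/A)^{a'}+(\Lambda\epsilon)^{q/s}N^{-\eta(a'-q/s)/3}\Big\}.$$
Now $N\epsilon^{2+2q/s}=c^{2+2q/s}$. By (10) and the choice of $\eta'$,
$$E\Big[1_{\mathcal E}\sum_i|\mathcal L_i(g+\bar g')|^2\Big]\le C\Lambda_0^{q/s}c^{2+2q/s}+o(1),$$
with $C$ independent of $c$.

By (22), the same bound holds for the full posterior mean $\bar g+\bar g'$. Step 7 applies unchanged to the enlarged system of signs. Letting $c\downarrow0$ in (23) proves the claim for $\mathcal R_N^u$. Since $\mathcal M(L)$ is convex, it contains the posterior mean, and (9) applied to that function proves the claim for $\mathcal R_N^c$. $\blacksquare$

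### Proof of Proposition 4.1

The estimator has the form $\sum(W_{it}+V_{it})\Delta Y_{it}$. The $W_{it}$ are the weights in (7), and the $V_{it}$ arise through the pilot. The pilot reproduces constants. By the law of large numbers,
$$\sum V_{it}\Delta X_{it}=\sum W_{it}X_{i,t-1}\to_p b_1(0)/b_0(0)\ne0 .$$

Also $V_{it}=0$ unless $\|Z_{it}-Z_{i,t-1}\|\le2h_0$. With probability tending to one, at most $CNh_0^q$ pairs $(i,t)$ satisfy this inequality. Since $|\Delta X_{it}|\le2$, the Cauchy–Schwarz inequality gives $\sum V_{it}^2\ge c/(Nh_0^q)$.

By (7), $\sum W_{it}^2=O_p((Nh^q)^{-1})$, which is of smaller order. For fixed $T$, the covariance matrix of the $\Delta v_{it}$ is at least $c\sigma^2I$. The conditional variance is therefore at least $c\sum(W_{it}+V_{it})^2\ge c'/(Nh_0^q)$. $\blacksquare$

## References

Armstrong, T. B. and M. Kolesár (2018). "Optimal inference in a class of regression models". *Econometrica* 86, 655–683.

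Aronow, P. M. and P. Lopatto (2026). "Nearly-minimax variance estimation under rough random design". arXiv:2607.13170.

Fan, J. (1993). "Local linear regression smoothers and their minimax efficiencies". *Annals of Statistics* 21, 196–216.

Horowitz, J. L. and E. Mammen (2004). "Nonparametric estimation of an additive model with a link function". *Annals of Statistics* 32, 2412–2443.

Robins, J. M. and Y. Ritov (1997). "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models". *Statistics in Medicine* 16, 285–319.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). "Semiparametric minimax rates". *Electronic Journal of Statistics* 3, 1305–1321.

Rodriguez-Poo, J. M. and A. Soberón (2014). "Direct semi-parametric estimation of fixed effects panel data varying coefficient models". *Econometrics Journal* 17, 107–138. Theorem and assumption numbers refer to the manuscript version.

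Rodriguez-Poo, J. M. and A. Soberón (2015). "Nonparametric estimation of fixed effects panel data varying coefficient models". *Journal of Multivariate Analysis* 133, 95–122.

Sacks, J. and D. Ylvisaker (1978). "Linear estimation for approximately linear models". *Annals of Statistics* 6, 1122–1137.

Sun, Y., R. J. Carroll, and D. Li (2009). "Semiparametric estimation of fixed-effects panel data varying coefficient models". *Advances in Econometrics* 25, 101–130.

Tropp, J. A. (2012). "User-friendly tail bounds for sums of random matrices". *Foundations of Computational Mathematics* 12, 389–434.

Wahl, M. (2014). "A theory of nonparametric regression in the presence of complex nuisance components". arXiv:1403.1088.

Yao, F., Q. Lu, et al. (2024). "Efficient estimation in varying coefficient panel data model with different smoothing variables and fixed effects". In *Essays in Honor of Subal Kumbhakar*, Advances in Econometrics 46. Emerald.
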